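# The Optimal Attenuation of Latent Correlation in Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which matrices can occur as latent correlation matrices in the random threshold model of Bodwin, Chakraborty, Zhang and Nobel. Not every correlation matrix occurs, so we seek the largest factor $\lambda_d$ such that every $d\times d$ correlation matrix occurs once its off-diagonal entries are multiplied by $\lambda_d$. For median thresholds, the corresponding factor is known to be asymptotic to $1/\log d$. We show that random thresholds remove this decay, and we find the exact limit:

$$\lambda_d\ \downarrow\ \Big(\int_{-\infty}^{\infty}\sqrt{\Phi(t)(1-\Phi(t))}\,dt\Big)^{-2}\approx 0.3835 .$$

This value is achieved by a Gaussian latent vector and independent thresholds with an explicit law. Among conditionally i.i.d. thresholds, these are the only ones that preserve the coherent sets of every latent Gaussian vector. By contrast, the factor remains $(1+o(1))/\log d$ for arbitrary fixed thresholds, and for thresholds that increase with one common factor. As a corollary we obtain a Grothendieck inequality for binary variables with free marginals, with its sharp dimension-free constant.

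**Keywords:** latent correlation, binary observations, attainable correlation matrices, coherent sets, Grothendieck inequality

## 1 Introduction

Binary data is often modeled as a thresholded version of a continuous vector whose correlations are the real object of interest. Thresholding weakens these correlations, and it weakens them unevenly. The unevenness matters in correlation mining, where one looks at the sign of a sum of correlations. Multiplying every correlation by the same positive number preserves all such signs, but a nonlinear distortion need not.

Bodwin et al. (2017) base their method, Latent Association Mining in Binary Data (LAMB), on a model with random thresholds. Their measure of association, the *latent correlation*, is the conditional correlation of two binary variables given the thresholds, averaged over the thresholds. They propose it as a surrogate for the correlation of the latent vector, and show that the two have the same sign when that vector is Gaussian.

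This paper asks how faithful the surrogate can be. Can latent correlation reproduce an arbitrary correlation matrix up to a common factor, and how large can the factor be? The latent distribution may be chosen freely for each target matrix. The answer depends on which thresholds are allowed.

| Thresholds | Best factor in dimension $d$ | Source |
|---|---|---|
| Medians | $(1+o(1))/\log d$ | Wu and Yang (2026) |
| Fixed, otherwise arbitrary | $(1+o(1))/\log d$ | Theorem 2 |
| Increasing in one common factor | $(1+o(1))/\log d$ | Theorem 2 |
| Unrestricted | $0.3835\ldots+o(1)$ | Theorem 1 |

The second row concerns the ordinary Pearson correlation matrices of binary vectors with arbitrary marginals. The third includes the model fitted by LAMB. The last shows that random thresholds, which were introduced to describe heterogeneity among samples, improve the best factor by an unbounded ratio.

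### 1.1 Related Work

The range of correlation matrices of binary vectors is a classical concern in simulation; see Emrich and Piedmonte (1991) and Chaganty and Joe (2006). For fair coins the range is the cut polytope (Huber and Marić, 2017). Wang and Zhang (2026, Proposition 4.1) study our shrinkage question for Spearman matrices, and show that the best factor tends to zero. They replicate the vectors of a net and average over the replicates. Lemma 0.1 below is a form of that device.

**Grothendieck constants.** Let $K(d)$ be the least number such that

$$\operatorname{tr}(\Gamma R)\le K(d)\max_{x\in\{-1,1\}^d}x^t\Gamma x \tag{1}$$

for all $d\times d$ correlation matrices $R$ and all symmetric $\Gamma$ with zero diagonal. The bound $K(d)=O(\log d)$ appears in Nemirovski et al. (1999) and Charikar and Wirth (2004), and Alon et al. (2006) proved that this order is correct. The closest earlier result to ours is that of Wu and Yang (2026, Theorem 5.1):

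$$\log d-5\log\log d-\log\log\log d-O(1)\le K(d)\le \log d-\log\log d+O(1). \tag{2}$$

Theorem 2 extends their lower bound, with the same leading constant and a weaker remainder, from fair coins to arbitrary marginals and one-factor thresholds. As Section 5 explains, no linear inequality can prove this extension.

**Random thresholds by design.** Threshold densities proportional to $\sqrt{F(1-F)}$ are known to be optimal for estimating the mean of $F$ from binary responses (Duffield and Patterson, 1991; Jewell et al., 2006). Uniform random thresholds, or dithers, are used to linearize one-bit covariance estimates (Dirksen et al., 2022). Proposition 1 is a short calculation in this tradition. The main work in Theorem 1 is the converse, which ranges over all latent distributions and all joint laws of the thresholds. It uses the principle of Sudakov (1978) and Diaconis and Freedman (1984) that typical projections are nearly Gaussian.

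### 1.2 Organization

Section 2 gives two examples, and Section 3 sets out the definitions. Section 4 treats unrestricted thresholds, Section 5 treats fixed and one-factor thresholds, and Section 6 concerns coherent sets. The longer proofs are in Appendix A.

## 2 Motivating Examples

**Example 1.** Three fair coins cannot have all pairwise correlations equal to $-1/2$, because a sum of three signs is never zero. The indicators of three disjoint events of probability $1/3$ do have these correlations. Thus moving the thresholds enlarges the range.

It does not give everything. Let $R_{12}=0$ and $R_{13}=R_{23}=1/\sqrt2$. If $R$ were a latent correlation matrix, the conditionally standardized binary variables would satisfy $U_3=(U_1+U_2)/\sqrt2$. Given the thresholds, all three have variance one, so $U_1$ and $U_2$ would be uncorrelated and hence independent. Their sum would then take at least three values, whereas $U_3$ takes two. Some attenuation is therefore unavoidable.

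**Example 2.** Let $Z\sim\mathcal N_4(0,\Sigma^0)$, where

$$\Sigma^0=\begin{pmatrix}1&1/4&1/4&1/4\\ 1/4&1&1/4&-1/8\\ 1/4&1/4&1&-1/8\\ 1/4&-1/8&-1/8&1\end{pmatrix}.$$

The first three variables are positively correlated, and the fourth has average correlation zero with them. Thresholding at the medians replaces each correlation $\rho$ by $(2/\pi)\arcsin\rho$. Since $\arcsin(1/4)>2\arcsin(1/8)$, the fourth variable now has positive average correlation with the group. The target of the mining procedure has changed, although every pairwise sign is intact.

## 3 Threshold model and attenuation

We first recall the objects defined by Bodwin et al. (2017).

**Definition 3.1. (Threshold Model and Latent Correlation)** Let $Z\in\mathbb R^d$ have continuous marginal CDFs $F_j$, and let $\theta\in(0,1)^d$ be a random vector independent of $Z$. Set

$$X_j=\mathbb I\{Z_j\le F_j^{-1}(\theta_j)\},\qquad U_j=\frac{X_j-\theta_j}{\sqrt{\theta_j(1-\theta_j)}} .$$

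The latent correlation matrix is $\Psi=\mathbb E\,UU^t$. For nonempty $A\subseteq[d]$, write $U_A=|A|^{-1}\sum_{j\in A}U_j$.

More generally, call a pair $(X,\theta)\in\{0,1\}^d\times(0,1)^d$ *calibrated* if $\mathbb P(X_j=1\mid\theta)=\theta_j$ for all $j$, and define $U$ and $\Psi$ in the same way. Every threshold model is calibrated. A *standardized bit* is a random variable $(\mathbb I_B-q)/\sqrt{q(1-q)}$, where $B$ is an event of probability $q\in(0,1)$. In a calibrated pair, each $U_j$ is a standardized bit conditionally on $\theta$.

Let $\mathcal C_d$ be the set of $d\times d$ correlation matrices. For $R\in\mathcal C_d$ and $\lambda\in[0,1]$, put $R_\lambda=\lambda R+(1-\lambda)I$.

**Definition 3.2. (Attenuation Factors)** Let $\lambda_d$ be the supremum of those $\lambda\in[0,1]$ such that, for every $R\in\mathcal C_d$, some threshold model has $\Psi=R_\lambda$. Define three further factors by restricting the thresholds:

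- $\lambda_d^{\rm med}$: every $\theta_j$ equals $1/2$.
- $\lambda_d^{\rm fix}$: the vector $\theta$ is nonrandom.
- $\lambda_d^{\rm one}$: $\theta_j=f_j(\tau)$, where $\tau$ is a random variable with values in an interval and each $f_j$ is nondecreasing on that interval.

We have $\lambda_d^{\rm med}\le\lambda_d^{\rm fix}\le\lambda_d^{\rm one}\le\lambda_d$. Each factor is nonincreasing in $d$, since one can pad $R$ with an identity block and then discard the extra variables. The model $\theta_j=1-\exp(-\tau\alpha_j)$ used by LAMB is of the one-factor type.

Every binary vector with nonconstant coordinates arises from fixed thresholds: take $Z_j=\xi_j-X_j$ with independent uniform $\xi_j\in(0,1)$. So fixed thresholds give exactly the set $\mathcal B_d$ of Pearson correlation matrices of binary vectors. Median thresholds give the cut polytope, and convex duality yields $\lambda_d^{\rm med}=1/K(d)$ (Laurent and Varvitsiotis, 2011, Lemma 2.1).

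### 3.1 Replicated designs

Both upper bounds on attenuation factors use matrices of one form. From now on $n$ is an auxiliary dimension, $\mathbb S$ is the unit sphere of $\mathbb R^n$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^n$.

Take $v_1,\dots,v_m\in\mathbb S$ and positive integers $r_1,\dots,r_m\le r_0$. Form a list containing a block $B_i$ of $r_i$ copies of each $v_i$, and a separate block $B'_l$ of $r_0$ copies of each standard basis vector $e_l$. We call the Gram matrix of this list a *replicated design*.

**Lemma 0.1.** *Let $R$ be a replicated design, and suppose that a calibrated pair has $\Psi=R_\lambda$. Put $G=(U_{B'_1},\dots,U_{B'_n})^t$. Then*

*(i) $\mathbb E\,GG^t=\bar\lambda I_n$, where $\bar\lambda=\lambda+(1-\lambda)/r_0\ge\lambda$;*

*(ii) $\mathbb E(U_A-\langle G,v_i\rangle)^2\le 2/|A|$ for every nonempty $A\subseteq B_i$.*

*Proof.* If $u_j$ denotes the $j$-th vector of the list, then for all coefficients $a_j$,

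$$\mathbb E\Big(\sum_j a_jU_j\Big)^2=\lambda\Big|\sum_j a_ju_j\Big|^2+(1-\lambda)\sum_j a_j^2 .$$

Applied to $\langle G,v\rangle$, this gives (i). In (ii) the first term vanishes and $\sum_j a_j^2=1/|A|+1/r_0$. ∎

## 4 Unrestricted thresholds

Let $\Phi$ be the standard normal CDF, and define

$$s(t)=\sqrt{\Phi(t)(1-\Phi(t))},\qquad \kappa=\int_{-\infty}^\infty s(t)\,dt\approx1.6147,\qquad \lambda_*=\kappa^{-2}\approx0.3835 .$$

Let $\nu_*$ be the probability measure with density $s/\kappa$.

**Proposition 1.** *Let $Z\sim\mathcal N_d(0,R)$ with $R\in\mathcal C_d$, and let $\theta_j=\Phi(T_j)$ with $T_1,\dots,T_d$ i.i.d. from $\nu_*$. Then $\Psi=R_{\lambda_*}$.*

*Proof.* Averaging the identity $\int(\mathbb I\{x\le t\}-\mathbb I\{x'\le t\})\,dt=x'-x$ over $x'\sim\mathcal N(0,1)$ gives

$$\mathbb E(U_j\mid Z)=\frac1\kappa\int\big(\mathbb I\{Z_j\le t\}-\Phi(t)\big)\,dt=-\frac{Z_j}{\kappa}.$$

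For $j\ne k$, the variables $U_j$ and $U_k$ are independent given $Z$. Hence $\Psi_{jk}=R_{jk}/\kappa^2$. ∎

Our main result is that in high dimensions no other latent distribution, and no dependence among the thresholds, does better.

**Theorem 1. (Optimal Attenuation)** *The factors $\lambda_d$ decrease to $\lambda_*$. Moreover, for every $\epsilon>0$ there is a correlation matrix $R$ such that every calibrated pair with $\Psi=R_\lambda$ has $\lambda\le\lambda_*+\epsilon$.*

*Proof.* Proposition 1 gives $\lambda_d\ge\lambda_*$, so it suffices to prove the second assertion. If it failed for some $\epsilon$, Lemma 1.1 below would give, for every $n$, a random vector with $\mathbb E|G|^2/n\ge\lambda_*+\epsilon-1/n$. This contradicts Lemma 1.2. ∎

Call a random vector $G\in\mathbb R^n$ on a finite probability space *admissible* if $\mathbb E|G|^2\le n$ and, for every $v\in\mathbb S$, some average $W_v$ of standardized bits satisfies

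$$\|\langle G,v\rangle-W_v\|_2\le 2/n. \tag{3}$$

Here $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

**Lemma 1.1.** *For each $n\ge2$ there is a correlation matrix $R$ with the following property. If some calibrated pair has $\Psi=R_\lambda$, then there is an admissible $G\in\mathbb R^n$ with $\mathbb E|G|^2/n\ge\lambda-1/n$.*

**Lemma 1.2.** *Every sequence of admissible vectors $G_n\in\mathbb R^n$ satisfies $\limsup_n\mathbb E|G_n|^2/n\le\kappa^{-2}$.*

Theorem 1 has a dual form. The constant in (1) grows with $d$, but it becomes bounded when fair signs are replaced by binary variables with free marginals.

**Corollary 1.** *For every $d$ and every symmetric $d\times d$ matrix $\Gamma$ with zero diagonal,*

$$\max_{R\in\mathcal C_d}\operatorname{tr}(\Gamma R)\le\kappa^2\sup_{Q\in\mathcal B_d}\operatorname{tr}(\Gamma Q).$$

*No constant smaller than $\kappa^2\approx2.607$ is valid for all $d$.*

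## 5 Fixed and one-factor thresholds

Proposition 1 gives each variable its own random threshold. We next show that one shared factor, acting monotonically, gains nothing to first order over the median.

**Theorem 2. (Logarithmic Attenuation)** *For all sufficiently large $d$,*

$$\log d-58\sqrt{\log d}\ \le\ \frac1{\lambda_d^{\rm one}}\ \le\ \frac1{\lambda_d^{\rm fix}}\ \le\ \frac1{\lambda_d^{\rm med}}\ \le\ \log d-\log\log d+O(1).$$

The last inequality is the upper bound in (2), so only the first is new. By Proposition 1, the convex hull of $\mathcal B_d$ contains $R_\lambda$ for every $R$ and every $\lambda\le\lambda_*$. Thus no linear inequality valid on $\mathcal B_d$ can exclude these matrices.

The obstruction we use instead is that $U_j\le1$ when $\theta_j\ge1/2$, and $U_j\ge-1$ when $\theta_j\le1/2$. The model decides which side is bounded, separately for each variable. We therefore need a direction of the design in which the vector $G$ of Lemma 0.1 has *two* substantial tails, one where $\tau$ is small and the other where $\tau$ is large. Two lemmas provide it.

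Let $M$ be a sufficiently large integer, and put

$$n=M^6,\qquad \mathcal D=\{y\in\mathbb R^n:0<|y|\le\sqrt n+3M\}.$$

For a probability measure $\mu$ on $\mathbb S$, write $\mu(y,a)=\mu\{h:\langle h,y\rangle\ge a\}$. For an integer $1\le k\le M^2$, say that a pair $(\mu_1,\mu_2)$ *has level $k$* if

$$\gamma\big\{y\in\mathcal D:\ \min_i\mu_i(y,M-5)\ge e^{-k}\big\}\ \ge\ \beta_k:=e^{2k-M^2-33M}. \tag{4}$$

**Lemma 2.1.** *Let $(\omega,\tau)\in\mathbb S\times\mathbb R$ be random, with $\mathbb E\langle\omega,u\rangle^2\le M^{-5}$ for all $u\in\mathbb S$. Then there are a median $t_0$ of $\tau$ given some event, and events $E_1\subseteq\{\tau\le t_0\}$ and $E_2\subseteq\{\tau\ge t_0\}$ of probability at least $1/(2M)$, with the following property. If $\mu_1$ is the law of $-\omega$ given $E_1$, and $\mu_2$ is the law of $\omega$ given $E_2$, then $(\mu_1,\mu_2)$ has level $k$ for some $k$.*

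**Lemma 2.2.** *For each $1\le k\le M^2$ there is a set $Y_k\subset\mathcal D$ with $|Y_k|\le e^{M^2-k+34M}$ such that, for every pair $(\mu_1,\mu_2)$ of level $k$, some $y\in Y_k$ satisfies $\min_i\mu_i(y,M-7)\ge e^{-k}/20$.*

Detecting a tail of mass $e^{-k}$ takes about $e^k$ replicates of each direction. Every level therefore costs $e^{M^2+O(M)}$ variables, which explains the relation $M^2\approx\log d$.

## 6 Coherent sets

The targets of LAMB are defined as follows. A set $A\subseteq[d]$ with $|A|\ge2$ is *coherent* for a symmetric matrix $Q$ if $\sum_{k\in A\setminus\{j\}}Q_{jk}$ is positive for each $j\in A$ and nonpositive for each $j\notin A$. Example 2 shows that thresholding can change the coherent sets. The next result identifies the exchangeable threshold sequences for which this never happens.

**Theorem 3. (Preservation of Coherent Sets)** *Let $T_1,T_2,\dots$ be i.i.d. from $\nu$ conditionally on a random probability measure $\nu$ on $\mathbb R$. Put $\theta_j=\Phi(T_j)$, and let $Z\sim\mathcal N_d(0,\Sigma)$ be independent of these variables. The following are equivalent.*

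*(a) For all $d$ and all $\Sigma\in\mathcal C_d$, the matrices $\Psi$ and $\Sigma$ have the same coherent sets.*

*(b) For $\Sigma=\Sigma^0$ of Example 2, the set $\{1,2,3\}$ is coherent for $\Psi$.*

*(c) $\nu=\nu_*$ almost surely.*

## 7 Conclusion

Latent correlation can reproduce every correlation matrix, in every dimension, up to the common factor $\kappa^{-2}$, and no larger factor is possible. The thresholds that achieve this also preserve coherent sets. Fixed thresholds, and the one-factor thresholds fitted by LAMB, achieve only $(1+o(1))/\log d$.

These are worst-case statements about population matrices. Theorem 2 does not say that individual latent correlations are small in a one-factor model, and the usual sample estimate of $\Psi$ in Proposition 1 requires observed thresholds. We have not determined the rate at which $\lambda_d$ approaches $\lambda_*$.

## A Proofs and Derivations

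### Proof of Lemma 1.1

Let $v_1,\dots,v_m$ be an $n^{-2}$-net of $\mathbb S$, and let $R$ be the replicated design with $r_0=r_1=\dots=r_m=2mn^3$. With $G$ as in Lemma 0.1, put

$$V=\frac1n\mathbb E(|G|^2\mid\theta),\qquad D=\sum_{i=1}^m\mathbb E\big((U_{B_i}-\langle G,v_i\rangle)^2\mid\theta\big).$$

Given $\theta$, each coordinate of $G$ is an average of standardized bits, so $0\le V\le1$. Lemma 0.1 gives $\mathbb EV\ge\lambda$ and $\mathbb ED\le n^{-3}$. Hence $\mathbb P(D>n^{-2})\le1/n$, and $\mathbb E[V;D\le n^{-2}]\ge\lambda-1/n$.

It follows that, with positive probability, both $V\ge\lambda-1/n$ and $D\le n^{-2}$. Fix such a value of $\theta$ at which the calibration identities hold, and equip $\{0,1\}^d$ with the conditional law of $X$. For $v\in\mathbb S$, choose $v_i$ within $n^{-2}$ of $v$ and set $W_v=U_{B_i}$. Then

$$\|\langle G,v\rangle-W_v\|_2\le n^{-2}\sqrt n+\sqrt D\le2/n. \qquad∎$$

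### Proof of Lemma 1.2

Fix $K>1$ and $b>1$, and write $G=G_n$. The function

$$\Lambda(p)=\min\{\sqrt{p(1-p)},\ Kp,\ K(1-p)\}$$

is concave, $K$-Lipschitz, symmetric about $1/2$, and zero at $0$ and $1$. Take $b$ close enough to $1$ that

$$\kappa':=\int_{-K}^K\Lambda(\Phi(t))\,dt-K(b-1)>0.$$

Below, $\mathbb E_z$ denotes integration over an independent vector $z\sim\gamma$.

*Step 1: a seminorm.* For a random variable $W$ on a finite probability space, consider the Choquet integral

$$J(W)=\int_{-\infty}^\infty\Lambda(\mathbb P(W>t))\,dt.$$

We recall the standard argument that $J$ is a seminorm. Let $\xi$ be uniform on $(0,1)$ and defined on an extension of the space. Since $\mathbb E\Lambda'(\xi)=0$ and $\Lambda'$ is nonincreasing,

$$\mathbb E[W\Lambda'(\xi)]=\int\mathbb E[\Lambda'(\xi);W>t]\,dt\le J(W).$$

Equality holds when $\xi$ is chosen so that $W$ is a nonincreasing function of $\xi$. Thus $J$ is a maximum of linear functionals, and $J(W)\le K\,\mathbb E|W|$. The symmetry of $\Lambda$ gives $J(-W)=J(W)$. If $W$ takes at most two values, then $\Lambda(p)\le\sqrt{p(1-p)}$ gives $J(W)\le\operatorname{sd}(W)$.

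For $c\in\mathbb Z$, define the shell and its weights

$$\Omega_c=\{b^c\le|G|/\sqrt n<b^{c+1}\},\qquad p_c=\mathbb P(\Omega_c),\qquad w_c=p_cb^{2c},$$

omitting shells with $p_c=0$. Then

$$\sum_cw_c\le\mathbb E|G|^2/n\le b^2\sum_cw_c. \tag{5}$$

In particular $\sum_c w_c\le1$. Let $J_c$ be $J$ computed under $\mathbb P(\cdot\mid\Omega_c)$, and put

$$N(W)=\Big(\sum_cp_cJ_c(W)^2\Big)^{1/2}.$$

This is a seminorm with $N(W)\le K\|W\|_2$. A standardized bit $U$ satisfies $J_c(U)^2\le\mathbb E(U^2\mid\Omega_c)$, and hence $N(U)\le1$. By (3), $N(\langle G,v\rangle)\le1+2K/n$ for all $v\in\mathbb S$. Therefore

$$\sum_cp_c\,\mathbb E_zJ_c(\langle G,z\rangle)^2\le n(1+2K/n)^2. \tag{6}$$

*Step 2: light shells have small total weight.* Call $c$ *light* if $w_c<n^{-1/2}$, and *heavy* otherwise. For $v\in\mathbb S$, put

$$H_v=\operatorname{sgn}\langle G,v\rangle\sum_{c\text{ light}}b^c\,\mathbb I_{\Omega_c},\qquad a=\frac{n^{-1/2}}{1-b^{-2}}.$$

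Then $\|H_v\|_2\le1$. Summing a geometric series gives $\mathbb P(|H_v|>t)\le a/t^2$ for $t>0$. So for every event $B$,

$$\mathbb E[|H_v|;B]\le\int_0^\infty\min\{\mathbb P(B),a/t^2\}\,dt=2\sqrt{a\,\mathbb P(B)}.$$

A standardized bit $U$ built from $B$ satisfies $|U|\le\mathbb I_B/\sqrt{\mathbb P(B)}+\mathbb I_{B^c}/\sqrt{\mathbb P(B^c)}$. Thus $\mathbb E|UH_v|\le4\sqrt a$, and (3) yields

$$\sum_{c\text{ light}}b^c\,\mathbb E[|\langle G,v\rangle|;\Omega_c]=\mathbb E[\langle G,v\rangle H_v]\le4\sqrt a+2/n.$$

Apply this with $v=z/|z|$, multiply by $|z|$, and integrate over $z$. Since $\mathbb E_z|\langle G,z\rangle|=\sqrt{2/\pi}\,|G|$ and $\mathbb E_z|z|\le\sqrt n$,

$$\sqrt{2/\pi}\sum_{c\text{ light}}w_c\le4\sqrt a+2/n\longrightarrow0. \tag{7}$$

*Step 3: heavy shells have nearly Gaussian projections.* Fix a heavy $c$, and let $\omega=G/|G|$ under $\mathbb P(\cdot\mid\Omega_c)$. By (3), $\mathbb E\langle G,u\rangle^2\le4$ for all $u\in\mathbb S$. Hence

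$$\mathbb E(\langle\omega,u\rangle^2\mid\Omega_c)\le\frac{4}{nw_c}\le4n^{-1/2}.$$

If $\omega'$ is an independent copy of $\omega$, it follows that $\mathbb E|\langle\omega,\omega'\rangle|\le2n^{-1/4}$.

Consider $q_t(z)=\mathbb P(\langle\omega,z\rangle>t\mid\Omega_c)$ as a function of $z\sim\gamma$. Its mean is $1-\Phi(t)$. By Mehler's formula, the indicators that two standard normal variables with correlation $\rho$ exceed $t$ have covariance at most $|\rho|/4$. So the variance of $q_t(z)$ is at most $\mathbb E|\langle\omega,\omega'\rangle|/4\le n^{-1/4}$, and

$$\mathbb E_z\Lambda(q_t(z))\ge\Lambda(\Phi(t))-Kn^{-1/8}.$$

On $\Omega_c$, the variable $\langle G,z\rangle/(b^c\sqrt n)$ differs from $\langle\omega,z\rangle$ by at most $(b-1)|\langle\omega,z\rangle|$. This difference changes $\mathbb E_zJ_c$ by at most $K(b-1)$. Integrating the last display over $|t|\le K$, we obtain

$$\mathbb E_zJ_c(\langle G,z\rangle)\ge b^c\sqrt n\,\big(\kappa'-2K^2n^{-1/8}\big). \tag{8}$$

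*Step 4: conclusion.* By (6), (8) and Jensen's inequality, $\limsup_n\sum_{c\text{ heavy}}w_c\le\kappa'^{-2}$. With (5) and (7), this gives

$$\limsup_n\mathbb E|G_n|^2/n\le b^2/\kappa'^2.$$

Let $b\downarrow1$ and then $K\to\infty$. By monotone convergence, $\kappa'\to\kappa$. ∎

### Proof of Corollary 1

By Proposition 1, $R_{\lambda_*}$ is the expectation of the random matrix $\mathbb E(UU^t\mid\theta)\in\mathcal B_d$. Since $\operatorname{tr}(\Gamma R_{\lambda_*})=\kappa^{-2}\operatorname{tr}(\Gamma R)$, the inequality follows.

Suppose it holds for all $d$ with a constant $C<\kappa^2$. We may take $C\ge1$. By separation, every $R_{1/C}$ lies in the closed convex hull of $\mathcal B_d$. The set $\mathcal B_d$ contains $I\pm(e_je_k^t+e_ke_j^t)$ for all $j\ne k$, so $I$ lies in the relative interior of this hull. Thus, for $\lambda<1/C$, each $R_\lambda$ is a finite convex combination of elements of $\mathcal B_d$.

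Choose one of the corresponding binary distributions at random with these weights. Let $\theta$ be its mean vector, and draw $X$ from it. The pair $(X,\theta)$ is calibrated and has $\Psi=R_\lambda$. Taking $\lambda_*<\lambda<1/C$ contradicts Theorem 1. ∎

### Proof of Lemma 2.1

*Step 1: choice of the events.* Let $z\sim\gamma$, and define

$$L(x)=\mathbb E\,e^{M\langle\omega,x\rangle-M^2/2},\qquad \ell(u)=\mathbb E_z\log L(z+Mu).$$

Then $\int L\,d\gamma=1$ and $\log L$ is $M$-Lipschitz. So $\ell$ varies by at most $2M^2$ on $\mathbb S$. Consequently, for some $\ell_0$, the event $E_0=\{|\ell(\omega)-\ell_0|\le M\}$ has probability at least $1/M$.

Let $t_0$ be a median of $\tau$ given $E_0$, and put $E_1=E_0\cap\{\tau\le t_0\}$ and $E_2=E_0\cap\{\tau\ge t_0\}$. Both have probability at least $1/(2M)$. By Markov's inequality,

$$\mu_i\{h:|\langle h,u\rangle|>1/M\}\le2M^{-2}\qquad(u\in\mathbb S,\ i=1,2). \tag{9}$$

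*Step 2: planting two large projections.* Take independent $h_1\sim\mu_1$, $h_2\sim\mu_2$ and $z\sim\gamma$, and set

$$x_i=z+Mh_i,\qquad y=z+Mh_1+Mh_2.$$

The density of $x_i$ with respect to $\gamma$ is $L_i(x)=\int e^{M\langle h,x\rangle-M^2/2}\mu_i(dh)$. We have $L_2\le2ML$, and

$$\mathbb P\big(L_2(x_2)\le L(x_2)/M\big)=\int_{\{L_2\le L/M\}}L_2\,d\gamma\le1/M.$$

By Gaussian concentration, $|\log L(x_2)-\ell(h_2)|\le4M$ outside an event of probability $2e^{-8}<0.001$. The same reasoning applies to $L_1(x_1)$, with $L(-x_1)$ and $\ell(-h_1)$. Hence, for each $i$, outside an event of probability $0.001+1/M$,

$$|\log L_i(x_i)-\ell_0|\le6M. \tag{10}$$

Put

$$S(x)=\{h\in\mathbb S:|\langle h,x\rangle-M|\le4\},\qquad q=e^{\ell_0-M^2/2},\qquad p_i(y)=\mu_i(y,M-5).$$

On $S(x)$, the integrand defining $L_i(x)$ lies between $e^{M^2/2-4M}$ and $e^{M^2/2+4M}$. So (10) implies

$$\mu_i(S(x_i))\le qe^{10M}. \tag{11}$$

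The variable $\langle h_i,x_i\rangle-M$ is standard normal. Together with (9), this shows that outside an event of probability $0.001+2M^{-2}$,

$$h_i\in S(x_i)\quad\text{and}\quad|\langle h_1,h_2\rangle|\le1/M. \tag{12}$$

The conditional law of $h_i$ given $(x_i,h_{3-i})$ is $e^{M\langle h,x_i\rangle-M^2/2}\mu_i(dh)/L_i(x_i)$. By Markov's inequality, outside an event of probability $0.002+4M^{-2}$, this law gives mass at least $1/2$ to

$$\{h\in S(x_i):|\langle h,h_{3-i}\rangle|\le1/M\}.$$

Every $h$ in this set has $\langle h,y\rangle\ge M-5$. When (10) also holds, it follows that

$$p_i(y)\ge\tfrac12L_i(x_i)e^{-M^2/2-4M}\ge qe^{-11M}. \tag{13}$$

Finally, $y\in\mathcal D$ with probability at least $1-e^{-M^2/2}$. Let $\mathcal A$ be the set of triples $(h_1,h_2,y)$ for which $y\in\mathcal D$ and (11)–(13) hold for both $i$. For large $M$, it has probability at least $1/2$.

*Step 3: change of measure.* The density of $(h_1,h_2,y)$ with respect to $\mu_1\otimes\mu_2\otimes\gamma$ is

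$$\exp\big(M\langle h_1+h_2,y\rangle-M^2-M^2\langle h_1,h_2\rangle\big).$$

On $\mathcal A$ we have $|\langle h_i,y\rangle-M|\le5$, so this density is at most $e^{M^2+11M}$.

Fix $y$ and consider the section of $\mathcal A$ at $y$. In this section, $h_1$ lies in a set of $\mu_1$-measure $p_1(y)$. Given $h_1$, the point $x_2=y-Mh_1$ is determined. By (11) and (12), $h_2$ then lies in a set of $\mu_2$-measure at most $qe^{10M}$. The same holds with the indices exchanged.

Writing $p=\min(p_1,p_2)$, the section therefore has $\mu_1\otimes\mu_2$-measure at most $p(y)qe^{10M}$. By (13), it is empty unless $q\le e^{11M}p(y)$. Hence

$$\frac12\le e^{M^2+32M}\int_{\mathcal D}p(y)^2\,\gamma(dy).$$

On the other hand,

$$\int_{\mathcal D}p^2\,d\gamma\le e^{-2M^2}+\sum_{k=1}^{M^2}e^{2-2k}\,\gamma\{y\in\mathcal D:p(y)\ge e^{-k}\}.$$

If (4) failed for every $k$, the right side would be at most $e^{-2M^2}+M^2e^{2-M^2-33M}$. For large $M$ this contradicts the previous display. ∎

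### Proof of Lemma 2.2

We use a random hitting set, in the manner of Haussler and Welzl (1987). Let $N=\lceil M^3e^k\rceil$, and fix a $1/n$-net of $\mathbb S$ with at most $(3n)^n$ points. Each array $(h_{il})_{i\le2,\,l\le N}$ of net points defines a *region*

$$\big\{y\in\mathcal D:\ \#\{l:\langle h_{il},y\rangle\ge M-6\}\ge M^3/2\ \text{ for } i=1,2\big\}.$$

There are at most $(3n)^{2nN}$ regions.

Draw $\lceil5nN\log(3n)/\beta_k\rceil$ independent points from $\gamma$. For large $M$, this number is at most $e^{M^2-k+34M}$. A given region of measure at least $\beta_k/2$ is missed with probability at most $(3n)^{-5nN/2}$. So some draw meets all such regions. Let $Y_k$ consist of the points of that draw which lie in $\mathcal D$.

Now let $(\mu_1,\mu_2)$ have level $k$. Sample $N$ independent points from each $\mu_i$ and round them to the net, obtaining a random region. Rounding changes the inner product with any $y\in\mathcal D$ by at most $1$.

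If $y$ belongs to the set in (4), each of its two counts dominates a binomial variable with mean at least $M^3$. By Chernoff's bound, $y$ lies in the region with probability at least $1-2e^{-M^3/8}$. By Fubini's theorem and Markov's inequality, the region has measure at least $\beta_k/2$ with probability at least $1-4e^{-M^3/8}$.

Call $y\in Y_k$ *bad* if $\mu_i(y,M-7)<e^{-k}/20$ for some $i$. The corresponding count is then dominated by a binomial variable with mean at most $M^3/10$. So a bad point lies in the region with probability at most $(e/5)^{M^3/2}$.

For large $M$ we have $4e^{-M^3/8}+|Y_k|(e/5)^{M^3/2}<1$. Thus some region of measure at least $\beta_k/2$ contains no bad point. It contains a point of $Y_k$, and that point has the required property. ∎

### Proof of Theorem 2

Let $r(k)=\lceil M^5e^k\rceil$. Form the replicated design $R$ with one block of $r(k)$ copies of $y/|y|$ for each $k\le M^2$ and each $y\in Y_k$, and with $r_0=r(M^2)$. For large $M$, its dimension is at most

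$$\sum_k|Y_k|\,r(k)+nr_0\le e^{M^2+35M}.$$

Suppose that a one-factor model has $\Psi=R_\lambda$ with $\lambda\ge(M-10)^{-2}$. We derive a contradiction.

Let $G$ and $\bar\lambda$ be as in Lemma 0.1, and put $g=|G|/\sqrt n$ and $\omega=G/|G|$. Define a probability measure by $d\tilde{\mathbb P}=(g^2/\bar\lambda)\,d\mathbb P$. By Lemma 0.1(i), $\tilde{\mathbb E}\,\omega\omega^t=I_n/n$.

Let $\Omega^*=\{g^2\ge(1-1/M)\bar\lambda\}$. On its complement the density of $\tilde{\mathbb P}$ is below $1-1/M$, so $\tilde{\mathbb P}(\Omega^*)\ge1/M$. Since $M/n=M^{-5}$, Lemma 2.1 applies to $(\omega,\tau)$ under $\tilde{\mathbb P}(\cdot\mid\Omega^*)$. Combined with Lemma 2.2, it gives $t_0$, $k$ and $y\in Y_k$ such that the events

$$\begin{aligned}A_1&=\Omega^*\cap\{\tau\le t_0,\ \langle\omega,y\rangle\le-(M-7)\},\\ A_2&=\Omega^*\cap\{\tau\ge t_0,\ \langle\omega,y\rangle\ge M-7\}\end{aligned}$$

both have $\tilde{\mathbb P}$-probability at least $e^{-k}/(40M^2)$.

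Let $v=y/|y|$. Since $|y|\le\sqrt n(1+3M^{-2})$, we have $|\langle G,v\rangle|\ge(M-8)g$ on both events. On $\Omega^*$,

$$(M-9)g\ge(M-9)(1-1/M)\sqrt\lambda\ge1.$$

Therefore

$$\langle G,v\rangle\le-1-g\ \text{ on }A_1,\qquad\langle G,v\rangle\ge1+g\ \text{ on }A_2. \tag{14}$$

Consider an index $j$ in the block belonging to $(k,y)$. If $f_j(t_0)\le1/2$, then $\theta_j\le1/2$ and hence $U_j\ge-1$ on $A_1$. Otherwise $\theta_j\ge1/2$ and hence $U_j\le1$ on $A_2$. One of these alternatives holds for a set $B$ of at least $r(k)/2$ indices. For the corresponding $i$, (14) gives $|U_B-\langle G,v\rangle|\ge g$ on $A_i$. By Lemma 0.1(ii),

$$\frac4{r(k)}\ge\mathbb E[g^2;A_i]=\bar\lambda\,\tilde{\mathbb P}(A_i)\ge\frac{e^{-k}}{40M^4}.$$

This contradicts $r(k)\ge M^5e^k$ when $M>160$.

We conclude that $\lambda_d^{\rm one}\le(M-10)^{-2}$ whenever $d\ge e^{M^2+35M}$. For large $d$, take $M=\lfloor\sqrt{\log d}\rfloor-18$. Then

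$$1/\lambda_d^{\rm one}\ge(\sqrt{\log d}-29)^2\ge\log d-58\sqrt{\log d}. \qquad∎$$

### Proof of Theorem 3

Proposition 1 shows that (c) implies (a). Also (a) implies (b), because $\{1,2,3\}$ is coherent for $\Sigma^0$. Assume (b), and define

$$u_\nu(x)=\int\frac{\mathbb I\{x\le t\}-\Phi(t)}{s(t)}\,\nu(dt).$$

For each $t$, the integrand has mean zero and variance one under $x\sim\mathcal N(0,1)$. So the integral converges absolutely for almost every $x$, and $u_\nu$ has mean zero and $L^2$ norm at most one.

Let $c_l(\nu)$ be the coefficients of $u_\nu$ in the orthonormal Hermite basis, and put $a_l=\mathbb E\,c_l(\nu)^2\ge0$. Conditioning on $(Z,\nu)$ and applying Mehler's formula gives, for $j\ne k$,

$$\Psi_{jk}=\mathbb E[u_\nu(Z_j)u_\nu(Z_k)]=\sum_{l\ge1}a_l\Sigma_{jk}^{\,l}.$$

By (b),

$$0\ge\Psi_{41}+\Psi_{42}+\Psi_{43}=\sum_{l\ge2}a_l4^{-l}\big(1+2(-1/2)^l\big).$$

Each bracket is at least $3/4$, so $a_l=0$ for all $l\ge2$. Almost surely, then, $u_\nu(x)=-cx$ for almost every $x$, with a constant $c=c(\nu)$. For almost all $x<x'$,

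$$\int_{[x,x')}\frac{\nu(dt)}{s(t)}=u_\nu(x)-u_\nu(x')=c(x'-x).$$

Thus $\nu(dt)=c\,s(t)\,dt$. Since $\nu$ has total mass one, $c=1/\kappa$, which is (c). ∎

## References

Alon, N., Makarychev, K., Makarychev, Y., and Naor, A. (2006). Quadratic forms on graphs. *Inventiones Mathematicae*, 163(3):499–522.

Bodwin, K., Chakraborty, S., Zhang, K., and Nobel, A. B. (2017). Latent association mining in binary data. arXiv:1711.10427.

Chaganty, N. R. and Joe, H. (2006). Range of correlation matrices for dependent Bernoulli random variables. *Biometrika*, 93(1):197–206.

Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. In *Proceedings of the 45th IEEE Symposium on Foundations of Computer Science*, pages 54–60.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *The Annals of Statistics*, 12(3):793–815.

Dirksen, S., Maly, J., and Rauhut, H. (2022). Covariance estimation under one-bit quantization. *The Annals of Statistics*, 50(6):3538–3562.

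Duffield, J. W. and Patterson, D. A. (1991). Inference and optimal design for a welfare measure in dichotomous choice contingent valuation. *Land Economics*, 67(2):225–239.

Emrich, L. J. and Piedmonte, M. R. (1991). A method for generating high-dimensional multivariate binary variates. *The American Statistician*, 45(4):302–304.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151.

Huber, M. and Marić, N. (2017). Bernoulli correlations and cut polytopes. arXiv:1706.06182.

Jewell, N. P., van der Laan, M. J., and Shiboski, S. (2006). Choice of monitoring mechanism for optimal nonparametric functional estimation for binary data. *The International Journal of Biostatistics*, 2(1), Article 7.

Laurent, M. and Varvitsiotis, A. (2011). Computing the Grothendieck constant of some graph classes. arXiv:1106.2735.

Nemirovski, A., Roos, C., and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473.

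Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Mathematics Doklady*, 19:1578–1582.

Wang, R. and Zhang, Z. (2026). The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.

Wu, J. and Yang, F. (2026). Quantitative bounds for graph Grothendieck constants. arXiv:2612.07169.
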